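# On Levitin–Polyak well-posedness along directions and a critical dimension in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Levitin–Polyak (LP) well-posedness of a set optimization problem can be defined by measuring tolerances with norm balls or along a direction of the ordering cone. For a solid cone and an interior direction the two definitions are known to agree. Here they are compared, under the upper set-relation, for a closed generating cone $L$ of a Banach space whose interior may be empty. A number $p(L)\in[1,\infty]$ is attached to the cone, and it equals $p$ for the positive cones of $\ell^p$ and $L^p$. Consider problems with a compact feasible set and a lower semicontinuous objective map whose values are compact and have upper box dimension at most $s<\infty$. It is shown that well-posedness along all directions of $L$ is equivalent to LP well-posedness for all such problems if and only if $s<p(L)$. For every cone with $p(L)<\infty$, the equivalence fails at dimension $p(L)$ for a convex Lipschitz problem on an interval. The compact sets that can cause a failure are characterized. Under a uniform covering bound of order $s<p(L)$, the two approximate solution maps are compared with a Hölder exponent that is optimal in $\ell^p$.

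**Keywords** Set optimization · Levitin–Polyak well-posedness · Nonsolid cone · Box dimension

**Mathematics Subject Classification** 49J53 · 49K40 · 90C48 · 46B40

## 1 Introduction

In set optimization the values of the objective map are compared by quasiorders on sets (see [9,11]). The upper set-relation, which is the one used in this paper, arises in robust vector optimization, where the value of a decision is the set of all its possible outcomes [8].

Well-posedness asks that almost optimal points lie near the solution set. The idea is due to Tykhonov [15], and Levitin and Polyak [12] allowed the points to be slightly infeasible. For set optimization it was developed by Zhang et al. [19] and Crespi et al. [2], and in the Levitin–Polyak form by Khoshkhabar-amiranloo [10] and Vui et al. [16]. These notions are designed for solid cones, and the tolerance is typically a small multiple of an interior vector $e$. This excludes the positive cones of $\ell^p$ and $L^p$, $p<\infty$. Gutiérrez et al. [7] treated nonsolid cones in scalarization by means of the oriented distance. Gupta and Srivastava [5,6] treated them in well-posedness by replacing $\epsilon e$ with a ball of radius $\epsilon$. They also proved that, when $e$ is an interior point, balls and multiples of $e$ give the same minimizing sequences [6, Proposition 3.1].

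This comparison leaves out the cones for which balls were introduced. The directional definition makes sense for every $e$ in the cone, and for a nonsolid cone it is natural to impose it for all $e$ at once. *Is well-posedness with balls then a stronger property, or is it just well-posedness along every direction?* We have not found this question in the literature.

The answer depends on the dimension of the values of the objective map. Let $L$ be a closed generating cone in a Banach space, and let $m(n)$ measure how large a common upper bound of $n$ unit vectors may have to be. Then $m(n)$ has a growth exponent, which we write as $1/p(L)$. For problems with a compact feasible set and a lower semicontinuous compact-valued objective map, we prove the following.

- The two notions agree when all values have upper box dimension less than $p(L)$. If $p(L)<\infty$, they differ for a convex Lipschitz problem on $[-1,1]$ whose values have dimension at most $p(L)$ (Theorems 4.1 and 4.2). In $\ell^2$, the nonsolid space of the examples in [6], the critical dimension is $2$.
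- They agree for all such problems exactly when $m$ is bounded (Theorem 4.2).
- A difference can be caused only by a value which is not approximable from above by its finite subsets, and every compact set of this kind causes one (Theorems 3.1 and 3.2).

Section 5 needs neither compactness of the feasible set nor semicontinuity. There we compare the approximate solution maps under a uniform covering bound. We also show that a single direction suffices when the image of a uniform neighbourhood of the feasible set lies in a compact set of dimension less than $p(L)$.

Some tools are classical. Lemma 4.1 is Kolmogorov's chaining argument with an order bound in place of a maximum, and in $L^p$ it is essentially the entropy estimate found in Pisier [14]. The number $p(L)$ is modelled on the indices of Banach lattices [4]. Boundedness of $m$ is the condition in Wickstead's characterization of the spaces whose compact sets are all order bounded [17] (see also [13]). What is new is the role of these quantities in well-posedness, and the counterexample at the critical dimension for an arbitrary cone.

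## 2 Preliminaries

Let $X$ be a real normed space and $Y$ a real Banach space with closed unit ball $\bar B$. Unless stated otherwise, $L\ne Y$ is a closed convex cone which is *generating*, that is, $L-L=Y$. We write $y\le z$ for $z-y\in L$. By Andô's theorem [1] (see [3] for cones that are not pointed), there is a constant $\kappa\ge2$ such that

$$\text{every } y\in Y \text{ has an upper bound } \hat y\in L \text{ with } \|\hat y\|\le\kappa\|y\|. \tag{1}$$

We also fix $\varphi\in Y^*$ with $\|\varphi\|=1$ and $\varphi\ge0$ on $L$.

For nonempty $M,N\subseteq Y$, the upper set-relation is $M\preccurlyeq^u_L N\Leftrightarrow M\subseteq N-L$. Let $F:X\rightrightarrows Y$ have nonempty values and let $\emptyset\neq A\subseteq X$. We consider

$$(P_{L,A})\qquad \min\nolimits_L\ F(x)\quad\text{subject to}\quad x\in A.$$

A point $v\in A$ is *minimal* if $x\in A$ and $F(x)\preccurlyeq^u_LF(v)$ imply $F(v)\preccurlyeq^u_LF(x)$. The set of minimal points is denoted by $\mathrm{Min}$ and is assumed to be nonempty.

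The map $F$ is *lower semicontinuous* (l.s.c.) at $x$ if $d(y,F(x_n))\to0$ whenever $y\in F(x)$ and $x_n\to x$. It is *upper $L$-convex* on a convex set $A$ if
$$F(\lambda x+(1-\lambda)x')\subseteq\lambda F(x)+(1-\lambda)F(x')-L\qquad(x,x'\in A,\ \lambda\in[0,1]).$$

For a compact set $K$, let $\mathcal N(K,r)$ be the least number of closed balls of radius $r$, centred in $K$, which cover $K$. The *upper box dimension* of $K$ is
$$\dim K=\limsup_{r\to0}\frac{\log \mathcal N(K,r)}{\log(1/r)}.$$

We measure the failure of $M\preccurlyeq^u_LN$ in two ways:
$$\delta(M,N)=\sup_{y\in M}d(y,N-L),\qquad \eta(M,N)=\inf\{\|e\|:e\in L,\ M\subseteq N+e-L\},$$
where $\inf\emptyset=\infty$. The first is the positive part of the generalized oriented distance of [18], used in [6]. Both satisfy the triangle inequality, and $\delta\le\eta$.

**Definition 2.1** For $n\ge1$ let
$$m(n)=\sup\{\eta(S,\{0\}):S\subseteq\bar B,\ 1\le|S|\le n\}.$$
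The *critical dimension* $p(L)$ is defined, with $1/0=\infty$, by
$$\frac1{p(L)}=\inf_{n\ge2}\frac{\log m(n)}{\log n}.$$

**Lemma 2.1** *The following hold.*

*(i) $1\le m(n)\le\kappa n$ and $m(nk)\le m(n)m(k)$. In particular $1\le p(L)\le\infty$.*

*(ii) $m(n)\ge n^{1/p(L)}$ for all $n$. For each $q\in(0,p(L))$ there is $c$ such that $m(n)\le cn^{1/q}$ for all $n$.*

*(iii) $\eta(S,N)\le m(|S|)\,\delta(S,N)$ for all nonempty sets $S,N$ with $S$ finite.*

*Proof* (i) If $y\le e$ then $\|e\|\ge\varphi(y)$, so $m(n)\ge1$. Adding the upper bounds given by (1) yields $m(n)\le\kappa n$. Split a subset of $\bar B$ with at most $nk$ points into at most $k$ groups of at most $n$ points. For any $\lambda>m(n)$, each group has an upper bound in $L\cap\lambda\bar B$. Bounding these vectors in turn gives $m(nk)\le\lambda m(k)$.

(ii) The first inequality follows from the definition. If $q<p(L)$, choose $k\ge2$ with $m(k)\le k^{1/q}$. For $k^{j-1}\le n<k^j$ we get $m(n)\le m(k)^j\le(kn)^{1/q}$.

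(iii) Let $\epsilon>\delta(S,N)$. Each $y\in S$ satisfies $y\le z_y+\epsilon b_y$ with $z_y\in N$ and $b_y\in\bar B$. If $e\in L$ is an upper bound of the vectors $b_y$, then $S\subseteq N+\epsilon e-L$. Hence $\eta(S,N)\le\epsilon\, m(|S|)$. □

**Example 2.1** (i) If $L$ is solid, then $m$ is bounded and $p(L)=\infty$. The same holds for the nonsolid positive cone of $c_0$, where $m(n)=1$.

(ii) For the positive cones of $\ell^p$ and $L^p[0,2]$, $1\le p<\infty$, we have $m(n)=n^{1/p}$, so $p(L)=p$. Indeed, $(\sum_i|y_i|^p)^{1/p}$ is an upper bound of $y_1,\dots,y_n$. Conversely, an upper bound of $n$ nonnegative unit vectors with disjoint supports has norm at least $n^{1/p}$.

## 3 Directional LP well-posedness of $(P_{L,A})$

In this section we define the two notions and determine which compact values can separate them.

**Definition 3.1** Let $e\in L$. Consider a sequence $(x_n)$ in $X$, numbers $\epsilon_n>0$ with $\epsilon_n\to0$ and $d(x_n,A)<\epsilon_n$, and points $v_n\in\mathrm{Min}$. The sequence $(x_n)$ is called

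(i) *LP minimizing* if $\epsilon_n,v_n$ can be chosen with $F(x_n)\subseteq F(v_n)+\epsilon_n\bar B-L$ for all $n$;

(ii) *$e$-LP minimizing* if they can be chosen with $F(x_n)\subseteq F(v_n)+\epsilon_ne-L$ for all $n$.

**Definition 3.2** The problem $(P_{L,A})$ is *LP well-posed* (respectively, *$e$-LP well-posed*) if every LP minimizing (respectively, $e$-LP minimizing) sequence has a subsequence with $d(x_{n_k},\mathrm{Min})\to0$. It is *directionally LP well-posed* if it is $e$-LP well-posed for every $e\in L$.

The first notion is LP well-posedness in the set sense of [6]. For $e\in\mathrm{int}L$, the generalized LP well-posedness of [10], in the form given in [6, Definition 3.5], is $e$-LP well-posedness together with compactness of $\mathrm{Min}$.

**Proposition 3.1** *(i) Every $e$-LP minimizing sequence is LP minimizing. Hence an LP well-posed problem is directionally LP well-posed.*

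*(ii) If $d(x_n,A)\to0$, $v_n\in\mathrm{Min}$ and $\eta(F(x_n),F(v_n))\to0$, then some subsequence of $(x_n)$ is $e$-LP minimizing for some $e\in L$.*

*Proof* For (i), replace $\epsilon_n$ by $\epsilon_n\max\{1,\|e\|\}$. For (ii), choose increasing indices $n_k$ and vectors $e_k\in L$ such that
$$d(x_{n_k},A)<2^{-k},\qquad\|e_k\|\le4^{-k},\qquad F(x_{n_k})\subseteq F(v_{n_k})+e_k-L.$$
Then $e=\sum_k2^ke_k$ belongs to $L$, and $e_k\le2^{-k}e$ for every $k$. □

The next example shows that some assumptions on the cone and on the values are needed for a converse.

**Example 3.1** Let $Q\ni0$ be a bounded set with no upper bound in $L$. Put $X=A=\mathbb R$ and $F(x)=\frac{|x|}{1+x^2}Q$. Then $F(0)\preccurlyeq^u_LF(x)$ for all $x$, and $F(x)\subseteq\epsilon e-L$ with $e\in L$ forces $x=0$. Thus $\mathrm{Min}=\{0\}$ and the problem is directionally LP well-posed. It is not LP well-posed, as $x_n=n$ shows. If $L$ is not generating, one may take $Q=\{0,y\}$ with $y\notin L-L$. If $L$ is not solid, one may take $Q=\bar B$.

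**Definition 3.3** A nonempty compact set $K\subseteq Y$ is *$(-L)$-approximable* if
$$\inf\{\eta(K,S):\emptyset\neq S\subseteq K\text{ finite}\}=0.$$

**Theorem 3.1** *Suppose that $A$ is compact, $F$ is l.s.c. on $A$, and $F(x)$ is compact and $(-L)$-approximable for every $x\in A$. Then $(P_{L,A})$ is LP well-posed if and only if it is directionally LP well-posed.*

*Proof* One implication is Proposition 3.1(i). For the other, suppose that the problem is not LP well-posed. Then there is an LP minimizing sequence $(x_n)$, with associated $\epsilon_n$ and $v_n$, such that $\liminf d(x_n,\mathrm{Min})>0$. Passing to a subsequence, we may assume $x_n\to x\in A$, so that $d(x,\mathrm{Min})>0$.

The $1$-Lipschitz functions $d(\cdot,F(x_n))$ tend to zero pointwise on the compact set $F(x)$, hence uniformly. Therefore
$$\delta(F(x),F(v_n))\le\delta(F(x),F(x_n))+\epsilon_n\to0.$$
For every nonempty finite $S\subseteq F(x)$, Lemma 2.1(iii) gives
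$$\eta(F(x),F(v_n))\le\eta(F(x),S)+m(|S|)\,\delta(F(x),F(v_n)).$$
Letting $n\to\infty$ and then taking the infimum over $S$, we obtain $\eta(F(x),F(v_n))\to0$. By Proposition 3.1(ii), the constant sequence $x$ is $e$-LP minimizing for some $e\in L$. So the problem is not directionally LP well-posed. □

We now show that no other compact set can be admitted as a value.

**Theorem 3.2** *Let $K$ be a nonempty compact set which is not $(-L)$-approximable. Then there are a compact set $A\subseteq\mathbb R$ and a map $F:\mathbb R\rightrightarrows Y$ such that*

*(i) $F$ is continuous for the Hausdorff distance at every point of $A$;*

*(ii) each value of $F$ is a translate of $K$ or of a finite subset of $K$;*

*(iii) $(P_{L,A})$ is directionally LP well-posed but not LP well-posed.*

*Proof* Choose $c>0$ with $\eta(K,S)>2c$ for every nonempty finite $S\subseteq K$. Since $L$ is generating, there is $e_0\in L$ with $\varphi(e_0)>0$ and $\|e_0\|=c$. For every such $S$ we have $K\not\subseteq S+2e_0-L$. So we can choose finite sets $S_1\subseteq S_2\subseteq\dots\subseteq K$ such that $S_1$ contains a maximizer of $\varphi$ on $K$, $S_n$ is a $1/n$-net of $K$, and
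$$S_{n+1}\not\subseteq S_n+2e_0-L.\tag{2}$$
Let $A=\{-2,-1,0\}\cup\{1/n:n\ge1\}$ and
$$F(-2)=K-e_0,\qquad F(-1)=F(0)=K,\qquad F(1/n)=S_n+e_0/n.$$
For $x\notin A$, let $F(x)$ be the value at the smallest nearest point of $A$. Then (i) and (ii) hold.

The function $h(x)=\max\varphi(F(x))$ is monotone with respect to $\preccurlyeq^u_L$. On $A$ it has a strict minimum at $-2$, so $-2$ is minimal. The points $-1$ and $0$ are strictly dominated by $-2$. Suppose that $x\in A\setminus\{1/n\}$ and $F(x)\preccurlyeq^u_LF(1/n)$. Comparing the values of $h$, we get $x\le0$ or $x=1/k$ with $k>n$. In each case
$$S_{n+1}\subseteq F(x)+e_0-L\subseteq S_n+2e_0-L,$$
contrary to (2). Hence $\mathrm{Min}=\{-2\}\cup\{1/n:n\ge1\}$.

Since $\delta(F(-1),F(1/n))\to0$, the constant sequence $-1$ is LP minimizing. Its distance from $\mathrm{Min}$ is $1$, so the problem is not LP well-posed.

Finally, suppose that an $e$-LP minimizing sequence satisfies $\liminf d(x_n,\mathrm{Min})>0$. Then $x_n\to-1$, and so $K\subseteq F(v_n)+\epsilon_ne-L$ for large $n$. If $v_n=-2$, this gives $\varphi(e_0)\le\epsilon_n\varphi(e)$. If $v_n=1/k$, it gives $2c<\eta(K,S_k)\le c+\epsilon_n\|e\|$. Both are impossible for large $n$. □

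**Example 3.2** In $L^p[0,2]$, $1\le p<\infty$, consider the set $K=\{\mathbf 1_{[t,t+1]}:0\le t\le1\}$. The distance between the members with parameters $t$ and $t'$ is $(2|t-t'|)^{1/p}$, so $\dim K=p$.

Suppose that $K\subseteq S+e-L$, where $S\subseteq K$ is finite and $e\ge0$. The parameters of the members of $S$ cut $[0,1]$ into intervals $(a,b)$. Taking $t=(a+b)/2$ shows that $e\ge1$ almost everywhere on $(t,b)$ or on $(a+1,t+1)$. The sets obtained from different intervals are disjoint and have total length $1/2$. Hence $\|e\|\ge2^{-1/p}$, and $K$ is not $(-L)$-approximable.

## 4 LP well-posedness and the dimension of the values

In this section we show that the dimension $p$ in Example 3.2 is the smallest possible, and that $p(L)$ plays the same role for every cone. For a nonempty compact set $K$ and $j\ge0$, put
$$\sigma_j(K)=\sum_{i\ge j}2^{-i}\,m\big(2\mathcal N(K,2^{-i-1})\big).$$

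**Lemma 4.1** *Suppose that $\dim K<p(L)$ or that $m$ is bounded. Then $\sigma_0(K)<\infty$. Moreover, for each $j\ge0$ there are $S_j\subseteq K$ and $u_j\in L$ with $|S_j|=\mathcal N(K,2^{-j})$ and $\|u_j\|\le2\sigma_j(K)$ such that*
$$K\subseteq S_j+W_j,\qquad W_j=\{w:-u_j\le w\le u_j,\ \|w\|\le2^{1-j}\}.$$
*In particular $\eta(K,S_j)\le2\sigma_j(K)$, and $K$ is $(-L)$-approximable.*

*Proof* The series clearly converges if $m$ is bounded. Otherwise choose $\dim K<s<q<p(L)$. By Lemma 2.1(ii), its terms are $O(2^{-i(1-s/q)})$.

Let $S_i\subseteq K$ be a $2^{-i}$-net of least cardinality. For $z\in S_{i+1}$ choose $z'\in S_i$ with $\|z-z'\|\le2^{-i}$. The vectors $\pm(z-z')$, of which there are at most $2|S_{i+1}|$, have a common upper bound $g_i\in L$ with $\|g_i\|\le2^{1-i}m(2|S_{i+1}|)$. Put $u_j=\sum_{i\ge j}g_i$. Following the chain $z,z',z'',\dots$ gives $S_k\subseteq S_j+W_j$ for all $k\ge j$. The set $S_j+W_j$ is closed and $\bigcup_{k\ge j}S_k$ is dense in $K$, so $K\subseteq S_j+W_j$. □

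For the converse, the inequality $m(n)\ge n^{1/p(L)}$ is not enough, because one large vector might dominate the extremal sets for all $n$ at once. The next lemma excludes this.

**Lemma 4.2** *Suppose that $m$ is unbounded. For every $t\in L$ and $\rho\in(0,1]$ there is a nonempty finite set $T\subseteq L\cap\rho\bar B$ such that*
$$e\in L,\quad T\subseteq t+e-L\quad\Longrightarrow\quad\|e\|>1.\tag{3}$$
*If $p=p(L)<\infty$, then $T$ can be chosen with $|T|\le C\rho^{-p}$, where $C=2(2\kappa)^p$.*

*Proof* Put $c=\kappa/\rho\ge2$. It suffices to find a finite set $S\subseteq\bar B$, with $|S|\le C\rho^{-p}$ when $p<\infty$, such that
$$S\not\subseteq ct+e-L\quad\text{for all }e\in L\cap c\bar B.\tag{4}$$
Indeed, $T=\{\hat y/c:y\in S\}$, with $\hat y$ as in (1), then has the required properties.

If $p=\infty$, take any finite $S\subseteq\bar B$ with $\eta(S,\{0\})>c\|t\|+c$.

If $p<\infty$, let $n=\lceil(2c)^p\rceil\le C\rho^{-p}$, and suppose that (4) fails for every $S\subseteq\bar B$ with $|S|\le n$. We claim that every subset of $\bar B$ with at most $n^k$ points has an upper bound of the form
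$$(c+c^2+\dots+c^k)\,t+e,\qquad e\in L,\quad\|e\|\le c^k.$$
For $k=1$ this is the supposition. Given at most $n^{k+1}$ points, split them into at most $n$ groups of at most $n^k$ points, and let $e_i$ be the vectors which the claim provides for these groups. The vectors $c^{-k}e_i$ lie in $\bar B$, so they have an upper bound $ct+e$ with $e\in L\cap c\bar B$. Thus $e_i\le c^{k+1}t+c^ke$, which proves the claim for $k+1$.

It follows that $m(n^k)\le c^k(2\|t\|+1)$ for all $k$. But Lemma 2.1(ii) gives $m(n^k)\ge n^{k/p}\ge(2c)^k$. This is a contradiction for large $k$. □

We use Lemma 4.2 to embed an infinite coordinatewise order into the upper set-relation. Define $\rho_j$, $t_j$ and $T_j$ for $j\ge0$ recursively as follows. Let $\rho_0=1$ and
$$t_j=3\sum_{i<j}\sum_{y\in T_i}y,\qquad T_j\text{ given by Lemma 4.2 for }(t_j,\rho_j),\qquad\rho_{j+1}=\frac{\rho_j}{6|T_j|}.$$
Then $\rho_j\le6^{-j}$. For a sequence $a=(a_j)_{j\ge0}$ in $[1,3]$, define the compact set
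$$\Gamma(a)=\{0\}\cup\bigcup_{j\ge0}a_jT_j.$$

**Lemma 4.3** *Suppose that $m$ is unbounded, and let $a,b$ be sequences in $[1,3]$. If $e\in L$ and $\Gamma(a)\subseteq\Gamma(b)+e-L$, then*
$$a_j-b_j\le2\|e\|\quad\text{for all }j.\tag{5}$$
*Moreover, $\Gamma(a)\preccurlyeq^u_L\Gamma(b)$ if and only if $a_j\le b_j$ for all $j$.*

*Proof* Fix $j$ with $a_j>b_j$. For each $y\in T_j$ choose $z(y)\in\Gamma(b)$ with $a_jy\le z(y)+e$. Let $w$ be the sum of those $z(y)$ which belong to $\bigcup_{i>j}b_iT_i$. Then $w\in L$ and $\|w\|\le3|T_j|\rho_{j+1}\le1/2$. Each $z(y)$ either satisfies $z(y)\le t_j+w$ or belongs to $b_jT_j$. Put
$$g=t_j+w+\frac{e}{a_j-b_j},\qquad\lambda=\frac{b_j}{a_j}<1.$$

If $z(y)\le t_j+w$, then $y\le(t_j+w+e)/a_j\le g$. If $z(y)=b_jy'$ with $y'\in T_j$, then
$$a_jy\le b_jy'+e\le b_jy'+(a_j-b_j)g,$$
that is, $y-g\le\lambda(y'-g)$.

Starting from any $y\in T_j$, iterate this alternative. If the first case is eventually reached, then $y\le g$. Otherwise $y-g\le\lambda^k(y^{(k)}-g)$ for all $k$, where $y^{(k)}$ lies in the finite set $T_j$. Since $L$ is closed, we again get $y\le g$.

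Thus $T_j\subseteq g-L$, and (3) gives $\|w+e/(a_j-b_j)\|>1$. This proves (5). Taking $e=0$ gives the "only if" part of the last assertion. The "if" part holds because $T_j\subseteq L$. □

**Theorem 4.1** *Suppose that $m$ is unbounded, as is the case when $p(L)<\infty$. Let $A=[-1,1]$. There is a compact-valued map $F:\mathbb R\rightrightarrows Y$ such that*

*(i) $F$ is $1$-Lipschitz for the Hausdorff distance and upper $L$-convex on $A$;*

*(ii) the image $F(\mathbb R)=\bigcup_xF(x)$ is compact and $\dim F(\mathbb R)\le p(L)$;*

*(iii) $(P_{L,A})$ is directionally LP well-posed but not LP well-posed.*

*Proof* On $A$ define
$$\psi_0(x)=1+|x|,\qquad\psi_j(x)=\max\{2-x,\ 3-2^j(1-x)\}\quad(j\ge1).$$
Each $\psi_j$ is convex and $2^j$-Lipschitz, with values in $[1,3]$. For fixed $x<1$ we have $\psi_j(x)=2-x$ for all large $j$. Let $\pi$ be the projection of $\mathbb R$ onto $A$, and put
$$F(x)=\Gamma\big((\psi_j(\pi x))_{j\ge0}\big).$$

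(i) The Hausdorff distance between $F(x)$ and $F(x')$ is at most $\sup_j\rho_j2^j|x-x'|\le|x-x'|$. Upper $L$-convexity follows from the convexity of the $\psi_j$ and the inclusions $T_j\subseteq L$.

(ii) The image equals $F(A)$, which is compact by (i). For the dimension, we may assume that $p=p(L)<\infty$. The image lies in the union of $\{0\}$ and the segments $[y,3y]$, where $y\in T_j$ and $j\ge0$.

Let $r\in(0,1]$. The segments with $3\rho_j\le r$ lie in $r\bar B$. There are at most $1+\log_6(3/r)$ other indices $j$. For such an index, each segment is covered by at most $1+\rho_j/r\le4\rho_j/r$ balls of radius $r$. Since $p\ge1$, all the segments of that index need at most
$$4C\rho_j^{1-p}/r\le4C\,3^{p-1}r^{-p}$$
balls. Hence $\dim F(\mathbb R)\le p$.

(iii) We first determine $\mathrm{Min}$ using Lemma 4.3. Let $v\in[0,1)$, $x\in A$ and $F(x)\preccurlyeq^u_LF(v)$. The index $j=0$ gives $|x|\le v$, and a large index gives $2-x\le2-v$. So $x=v$, and $v$ is minimal. If $v\in[-1,0)\cup\{1\}$, then $\psi_j(0)\le\psi_j(v)$ for all $j$, with strict inequality for $j=0$. Thus $\mathrm{Min}=[0,1)$.

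Since $\psi_j(-1)=\psi_j(1)$ for all $j$, part (i) gives
$$F(-1)=F(1)\subseteq F(1-1/n)+\tfrac1n\bar B.$$
So the constant sequence $-1$ is LP minimizing, and the problem is not LP well-posed.

Now suppose that $F(x)\subseteq F(v)+\epsilon e-L$ with $v\in[0,1)$, $e\in L$ and $\epsilon>0$. For large $j$, (5) gives
$$-\pi x\le(2-\pi x)-(2-v)\le\psi_j(\pi x)-\psi_j(v)\le2\epsilon\|e\|.$$
Therefore $d(x,\mathrm{Min})\le d(x,A)+2\epsilon\|e\|$. Hence the problem is $e$-LP well-posed for every $e\in L$. □

We can now state the main result.

**Theorem 4.2** *Let $\mathcal C$ be the class of problems $(P_{L,A})$, over all normed spaces $X$, in which $A$ is compact and $F$ is l.s.c. and compact-valued on $A$.*

*(i) Let $0\le s<\infty$. LP well-posedness and directional LP well-posedness are equivalent for every problem in $\mathcal C$ with $\dim F(x)\le s$ on $A$ if and only if $s<p(L)$.*

*(ii) They are equivalent for every problem in $\mathcal C$ if and only if $m$ is bounded.*

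*Both statements remain true if $\mathcal C$ is restricted to upper $L$-convex Lipschitz problems on $[-1,1]$.*

*Proof* Sufficiency follows from Lemma 4.1 and Theorem 3.1. If $s\ge p(L)$, then $p(L)<\infty$, and $m$ is unbounded by Lemma 2.1(ii). So necessity in both parts follows from Theorem 4.1. □

**Corollary 4.1** *Let $A$ be compact, let $f:X\times[0,1]^k\to Y$ be continuous, and put $F(x)=\{f(x,\xi):\xi\in[0,1]^k\}$. Suppose that $f(x,\cdot)$ is Hölder continuous of exponent $\gamma\in(0,1]$ for each $x\in A$, and that $k<\gamma\,p(L)$. Then $(P_{L,A})$ is LP well-posed if and only if it is directionally LP well-posed.*

*Proof* The map $F$ is l.s.c. and compact-valued, and $\dim F(x)\le k/\gamma$ on $A$. Apply Theorem 4.2(i). □

## 5 LP well-posedness and approximate solution maps

In this section $A$ need not be compact and $F$ need not be semicontinuous. For $\epsilon>0$ define
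$$D(\epsilon)=\{x:d(x,A)<\epsilon,\ F(x)\subseteq F(v)+\epsilon\bar B-L\text{ for some }v\in\mathrm{Min}\},$$
$$E(\epsilon)=\{x:d(x,A)<\epsilon,\ F(x)\subseteq F(v)+\epsilon e-L\text{ for some }v\in\mathrm{Min},\ e\in L\cap\bar B\}.$$
The map $D$ is the approximate solution map of [6], and $E(\epsilon)\subseteq D(\epsilon)$. Let $\omega_D(\epsilon)$ and $\omega_E(\epsilon)$ be the suprema of $d(\cdot,\mathrm{Min})$ over these sets. Directly from the definitions, the problem is LP well-posed if and only if $\omega_D(\epsilon)\to0$ as $\epsilon\to0$ (compare [6, Theorem 4.2]).

**Proposition 5.1** *The problem $(P_{L,A})$ is directionally LP well-posed if and only if $\omega_E(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof* An $e$-LP minimizing sequence satisfies $x_n\in E(\epsilon_n\max\{1,\|e\|\})$, which gives sufficiency. If the nondecreasing function $\omega_E$ does not tend to zero, there are $x_n\in E(1/n)$ with $\inf_n d(x_n,\mathrm{Min})>0$. By Proposition 3.1(ii), a subsequence is $e$-LP minimizing for some $e\in L$. □

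**Theorem 5.1** *Let $0\le s<q<\infty$ and $\theta=1-s/q$. Suppose that $m(n)\le cn^{1/q}$ for all $n$, which holds for some $c$ whenever $q<p(L)$. Suppose also that $F(x)$ is compact and*
$$\mathcal N(F(x),r)\le C_0r^{-s}\qquad\text{whenever }d(x,A)<1\text{ and }0<r\le1.$$
*Then there is a constant $C'$, depending only on $c,C_0,s,q$, such that*
$$E(\epsilon)\subseteq D(\epsilon)\subseteq E(C'\epsilon^\theta)\qquad(0<\epsilon\le1).$$
*In particular the two notions of well-posedness are equivalent, and $\omega_E(\epsilon)=O(\epsilon^\gamma)$ implies $\omega_D(\epsilon)=O(\epsilon^{\gamma\theta})$.*

*Proof* Let $x\in D(\epsilon)$, with associated $v\in\mathrm{Min}$, and put $K=F(x)$. The bound on $m$ and Lemma 2.1(ii) give $q\le p(L)$, so Lemma 4.1 applies to $K$. Choose $j\ge0$ with $2^{-j-1}<\epsilon\le2^{-j}$. Summing a geometric series gives $\sigma_j(K)\le C_12^{-j\theta}$. By Lemmas 4.1 and 2.1(iii),
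$$\eta(K,F(v))\le2\sigma_j(K)+m(|S_j|)\,\epsilon\le\big(2C_1+cC_0^{1/q}\big)2^{-j\theta}\le C_2\epsilon^\theta,$$
where $C_1$ and $C_2$ depend only on $c,C_0,s,q$. Hence $x\in E(C'\epsilon^\theta)$ with $C'=\max\{1,2C_2\}$. The remaining assertions follow from Proposition 5.1 and the inequality $\omega_D(\epsilon)\le\omega_E(C'\epsilon^\theta)$. □

The following example shows that the exponent $\theta$ cannot be improved in $\ell^p$.

**Example 5.1** Let $Y=\ell^p$ with unit vectors $b_1,b_2,\dots$, let $L=\ell^p_+$, and let $0<s<p=q$. Let $\pi$ be the projection of $\mathbb R$ onto $A=[0,1]$. Define
$$G(r)=\{0\}\cup\{\min(r,j^{-1/s})\,b_j:j\ge1\},\qquad F(x)=G\big((\pi x)^{1/\theta}\big).$$
The hypotheses of Theorem 5.1 hold with $c=1$ and $C_0=2$, and $\mathrm{Min}=\{0\}$. For $0<r\le1$ we have $G(r)\subseteq r\bar B$ and
$$\eta(G(r),\{0\})\ge r\lfloor r^{-s}\rfloor^{1/p}\ge r^\theta/2.$$
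Consequently $\omega_E(\epsilon)\le3\epsilon$, whereas $\epsilon^\theta\in D(\epsilon)$ and so $\omega_D(\epsilon)\ge\epsilon^\theta$ for $0<\epsilon\le1$.

So far the direction has been allowed to depend on the sequence. We end by showing that one direction is enough when the whole image is small. This extends the conclusion of [6, Proposition 3.1] to nonsolid cones.

**Theorem 5.2** *Let $U=\{x:d(x,A)<r\}$ for some $r>0$, and suppose that $F(U)$ is contained in a compact set $K$. If $\dim K<p(L)$ or $m$ is bounded, then there is $e\in L$ such that a sequence in $U$ is LP minimizing if and only if it is $e$-LP minimizing. In particular, $(P_{L,A})$ is LP well-posed if and only if it is $e$-LP well-posed.*

*Proof* In the notation of Lemma 4.1, choose $j_1<j_2<\cdots$ with $\|u_{j_k}\|\le4^{-k}$. Let $g\in L$ be an upper bound of $S_{j_1}\cup(-S_{j_1})$, and put $e=g+\sum_k2^ku_{j_k}$. Define
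$$|y|_e=\|y\|+\inf\{t>0:-te\le y\le te\},\qquad Y_e=\{y:|y|_e<\infty\}.$$
Since $Y$ is complete and $L$ is closed, $Y_e$ is a Banach space.

We have $K\subseteq S_{j_1}+W_{j_1}\subseteq Y_e$. Also $K\subseteq S_{j_k}+W_{j_k}$ for every $k$, and $|w|_e\le2^{1-j_k}+2^{-k}$ on $W_{j_k}$. Thus $K$ is totally bounded in $Y_e$. It is also closed in $Y_e$, and therefore compact there. Put
$$\tau(\epsilon)=\sup\big\{\inf\{t>0:y-z\le te\}:\ y,z\in K,\ d(y-z,-L)\le\epsilon\big\}<\infty.$$

We claim that $\tau(\epsilon)\to0$ as $\epsilon\to0$. Let $y_n,z_n\in K$ satisfy $d(y_n-z_n,-L)\to0$. Along a subsequence, $y_n\to y$ and $z_n\to z$ in $Y_e$, and $y\le z$. Along this subsequence,
$$y_n-z_n\le(y_n-y)+(z-z_n)\le\big(|y_n-y|_e+|z_n-z|_e\big)e,$$
and the coefficient of $e$ tends to zero. This proves the claim.

For $x\in U$ and $v\in\mathrm{Min}$, the inclusion $F(x)\subseteq F(v)+\epsilon\bar B-L$ implies
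$$F(x)\subseteq F(v)+(\tau(\epsilon)+\epsilon)e-L.$$
Hence every LP minimizing sequence in $U$ is $e$-LP minimizing. The converse is Proposition 3.1(i). The last assertion follows because every minimizing sequence eventually lies in $U$. □

**Remark 5.1** When $p(L)<\infty$, Theorem 4.1 shows that the condition $\dim K<p(L)$ in Theorem 5.2 cannot be weakened to $\dim K\le p(L)$.
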